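# TRACER: Exact Local Updates in Constant Expected Time for Smooth Normalized Neural Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast spin-flip updates for neural quantum states (NQS) usually rely on a short receptive field, or on keeping the nonlinearities away from nonlocal information. We show that exact sampling needs neither. Consider a network of fixed depth whose activations have a Hölder-continuous third derivative and whose weights have bounded absolute row and column sums, in a weighted sense that allows pooling and attention. Our algorithm, TRACER, makes the exact heat-bath decision for a local move in $\mathcal O(1)$ expected real-arithmetic operations, independent of the number of spins $N$. It uses tables of the weights, caches nothing that depends on the spins, and never runs a forward pass. It applies to fixed-width softmax transformers with bounded site-wise weights and to nonlinear stacks of arbitrary normalized mixers, in any dimension. A sweep costs $\mathcal O(N)$, as does an unbiased local-energy estimate with any fixed added variance per site. Among cache-free algorithms the assumptions are essentially sharp: fewer than three derivatives, weights bounded only in spectral norm, or the Metropolis rule can each force a cost polynomial in $N$. Conversely, every positive state with bounded flip ratios and constant-time cache-free updates is reproduced by a normalized network, up to any fixed site-averaged error in its log flip ratios. The results are asymptotic and the constants are large.

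## I. Introduction

Variational Monte Carlo (VMC) with neural quantum states [1, 2] repeatedly compares amplitudes of configurations that differ in a few spins. A sweep of the sampler needs about $N$ such comparisons, and so does one local energy. In a deep network with a global receptive field, one flip can change every activation. Each comparison then costs a forward pass.

Existing remedies constrain the architecture. They use a finite receptive field [3], a bounded number of nonlinear units [4], or quantized activations [5]. Winter and Nunnenkamp [6] retain global mixing in DysonNet by letting the internal nonlinearities see only nearby spins. Their ABACUS algorithm evaluates one flip in $\mathcal O(1)$ time from cached link tensors. Accepted flips make this cache stale, and their bound on the amortized sampling cost grows from $\mathcal O(\log^2N)$ to $\mathcal O(N\log N)$ with the range of the propagator.

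More is known for classical energies that are explicit sums of simple terms. There are hierarchical [7], factorized [8] and minibatch [9] samplers. Closest to our work, Anari et al. [10, Sec. 6.4] perform an exact Glauber step for weakly coupled Ising models of large degree by inspecting $\mathcal O(1)$ random neighbors. They use a Bernoulli factory [11–13], which turns coins of unknown bias $p$ into a coin of bias $f(p)$. A deep network nests long sums inside nonlinearities, so these samplers do not apply to it directly.

Here we obtain constant-time updates for deep networks with nonlinearities anywhere in the global stream (Table I). The bound holds for every configuration, includes accepted moves, and does not involve the correlation length. To our knowledge it is the first such bound for transformers or for deep nonlinear networks with unstructured mixers. We then prove lower bounds and a converse, which together identify the states that admit such updates without a cache.

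| Method | Markov step | Local energy | Spin-dependent cache |
|---|---|---|---|
| Transformer, direct | $\mathcal O(N^2)$ | $\mathcal O(N^3)$ | current amplitude |
| Restricted Boltzmann machine | $\mathcal O(N)$ | $\mathcal O(N^2)$ | $\mathcal O(N)$ |
| DysonNet, gapped | $\mathcal O(\log^2N)$ | $\mathcal O(N\log N)$ | $\mathcal O(N)$ |
| DysonNet, critical | $\mathcal O(N^\gamma\log N)$, $\gamma<1$ | $\mathcal O(N\log N)$ | $\mathcal O(N)$ |
| DysonNet, all-to-all | $\mathcal O(N\log N)$ | $\mathcal O(N\log N)$ | $\mathcal O(N)$ |
| **TRACER** | $\mathcal O(1)$ | $\mathcal O(N/\eta)$ | none |

**Table I.** Baseline times are those reported in Ref. [6]. The last row gives expected times for smooth normalized networks of fixed depth. Its Markov step is exact. Its local energy is unbiased with added variance $\mathcal O(\eta N)$, whereas the baseline local energies are deterministic.

The construction builds on random-walk summation of Neumann series [14], branching representations of nonlinear equations [15], and exact Monte Carlo with noisy actions [16]. Sampling paths by absolute weight has also been used to sparsify deep networks [17]. The other borrowed tools are credited where they appear.

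## II. Normalized networks: Nonlinearities on the global stream

An extensive long-range Hamiltonian has bounded total coupling per spin, if necessary after Kac normalization. We impose the analogous condition on each layer of a network.

**Definition (smooth normalized network).** *The units form layers $V_0,\dots,V_L$, where $V_0=\{1,\dots,N\}$ holds the spins and $V_L=\{o\}$ is the output. For $x\in[-1,1]^N$ put $h_j=x_j$ on $V_0$, and for $v\in V_l$ put*

$$
u_v=\sum_{m<l}\sum_{w\in V_m}W_{vw}h_w,\qquad h_v=\phi_v(u_v)\quad(v\ne o),\qquad F(x)=Nu_o. \tag{1}
$$

*Weights are real, and biases are absorbed into $\phi_v$. We require two properties.*

*(1) **Smoothness.** Each $\phi_v:\mathbb R\to[-1,1]$ has its first three derivatives bounded by $\kappa\ge1$. Moreover $|\phi_v'''(a)-\phi_v'''(b)|\le\kappa|a-b|^\delta$ for a fixed $0<\delta\le1$.*

*(2) **Normalization.** There are masses $\mu_v>0$, with $\mu_j=1$ on the spins and $\mu_o=N$, and numbers $\Lambda_{lm}$ such that*

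$$
\sum_{w\in V_m}|W_{vw}|\le\Lambda_{lm}\quad(v\in V_l),\qquad 
\sum_{v\in V_l}\mu_v|W_{vw}|\le\Lambda_{lm}\,\mu_w\quad(w\in V_m). \tag{2}
$$

*We fix $\Lambda\ge1$ with $\sum_m\Lambda_{lm}\le\Lambda$ for all $l$. The wavefunction is $\Psi=e^{F+i\Theta}$, where $F$ and $\Theta$ are two such networks.*

Between layers whose units have equal masses, Eq. (2) bounds the absolute row and column sums. Unequal masses account for pooling and attention. No geometry, decay law, translation invariance or low-rank structure is assumed.

The cost of an update is controlled by a scalar Dyson series built from the layer norms:

$$
\nu=\frac{900\,\kappa\Lambda^2}{\delta},\qquad Z_l=1+\frac\nu\Lambda\sum_{m<l}\Lambda_{lm}Z_m,\qquad Z=\max_lZ_l\le(1+\nu)^L. \tag{3}
$$

For complex $\Psi$, $\nu$ and $Z$ denote the larger of the values for $F$ and $\Theta$.

Appendix A shows that $\kappa$, $\Lambda$ and $Z$ are independent of $N$ for any network of fixed depth and width assembled from the following parts:

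- linear mixers with bounded absolute row and column sums, including every summable kernel and every Kac-normalized power law;
- site-wise layers with bounded weights and biases and with smooth activations such as tanh, SiLU, GELU or $\log\cosh$;
- multiplicative gates, mean pooling, and layer normalization with a fixed positive regularizer;
- bounded functions of fixed-size windows of spins, such as the DysonNet vertices;
- softmax attention on a periodic lattice, with an arbitrary relative position bias.

Here $F$ is the sum of a final feature over the sites, or at most $\mathcal O(N)$ times a fixed smooth function of mean-pooled features. For a residual stack of $B$ uniformly normalized blocks with branches scaled by $1/B$, $Z$ is also bounded independently of $B$.

We count real arithmetic, uniform random draws, and evaluations of $\phi_v,\dots,\phi_v'''$ at unit cost. We draw entries of a row in proportion to $|W_{vw}|$, and entries of a column in proportion to $\mu_v|W_{vw}|$. Alias tables [18] make these draws unit cost. They are built once per parameter set, at fixed depth in time linear in the size of the network. For convolutions and relative position biases given in real space, one table of size $\mathcal O(N)$ per kernel serves all sites.

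## III. TRACER: Exact local updates without a cache

Let $\sigma'$ differ from $\sigma$ on a set $S$ of $s$ spins, and let $x_t=\sigma+t(\sigma'-\sigma)$. Then

$$
\Delta:=F(\sigma')-F(\sigma)=\int_0^1\sum_{j\in S}(\sigma_j'-\sigma_j)\,\partial_jF(x_t)\,dt. \tag{4}
$$

By the chain rule, the response to any unit $w$ is a sum over paths to the output:

$$
\frac{\partial F}{\partial h_w}=N\sum_{w=v_0\to\cdots\to v_r=o}\ \prod_{i=1}^rW_{v_iv_{i-1}}\prod_{i=1}^{r-1}\phi_{v_i}'(u_{v_i}). \tag{5}
$$

The scattering picture of Ref. [6] therefore survives in a nonlinear network. However, each vertex $\phi_v'(u_v)$ now depends on all the spins, which obstructs precontraction. TRACER follows one random path instead. The column bound in Eq. (2) keeps the weight of that path bounded.

The main difficulty is to evaluate the vertices without bias. The row bound lets us estimate $u_v$ from $n$ random parents, but inserting this estimate into a nonlinearity creates a bias. Raising $n$ until the decision becomes unambiguous does not help, because the ambiguous window shrinks only as $n^{-1/2}$. We use the following lemma.

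**Lemma 1 (bounded unbiased activation).** *Let $|\varphi|\le1$, $|\varphi''|\le\kappa$ and $|\varphi''(a)-\varphi''(b)|\le2\kappa|a-b|^\delta$. Suppose we can draw independent signs with mean $u/2\Lambda$, where $u$ is unknown. Then we can produce $Y\in[-2,2]$ with $\mathbb EY=\varphi(u)$ exactly. The number of signs is chosen before any is drawn and has mean at most $\nu$. The remaining work is proportional to that number.*

Estimators in $[-2,2]$ for the parents of a unit supply such signs, and the output again lies in $[-2,2]$. The lemma can therefore be applied recursively through the network. The result is a bounded random variable $X$ with mean exactly $\Delta$. A short random walk converts it into the acceptance decision.

**Algorithm 1 (TRACER).** *Input:* $\sigma$ and $S$. Set $k=\lceil2sZ\rceil$ and $z=0$.

1. Draw a uniform sign $\zeta$ and an integer $n\sim\mathrm{Poisson}(2)$.
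2. Generate $n$ independent copies of $X$. Each uses a random $t$ and $j$ in Eq. (4), one path in Eq. (5), and Lemma 1 at every vertex.
3. Round each copy to a random sign with mean $X/k$.
4. If all $n$ signs equal $\zeta$, which includes the case $n=0$, add $\zeta$ to $z$.
5. Accept if $z=k$ and reject if $z=-k$. Otherwise return to step 1.

In Appendices B and C we prove Lemma 1 and the following statement.

**Theorem 1 (TRACER exactness and complexity).** *Let $\Psi$ be given by smooth normalized networks. For every $\sigma$ and every move of $s$ spins:*

*(a) Algorithm 1 accepts with probability exactly*

$$
\frac{|\Psi(\sigma')|^2}{|\Psi(\sigma)|^2+|\Psi(\sigma')|^2}. \tag{6}
$$

*(b) One can generate $\hat R$ with $\mathbb E\hat R=\Psi(\sigma')/\Psi(\sigma)$ and $\mathbb E|\hat R|^2\le2|\Psi(\sigma')/\Psi(\sigma)|^2$.*

*Given the weight tables, both tasks take expected time $\mathcal O(s^2\nu Z^3)$, with an absolute implied constant. Only the spins are carried from one move to the next.*

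The numbers of spins, units and weights do not appear in this bound. At fixed depth it is polynomial in $\kappa$ and $\Lambda$. For example, tanh units coupled by an unnormalized $1/r$ kernel on a chain have polylogarithmic cost.

## IV. Linear-time sampler and local estimator

Equation (6) is Barker's rule, which for one spin is the heat-bath rule. With symmetric proposals it satisfies detailed balance for $\pi\propto|\Psi|^2$. It is at least half the Metropolis acceptance probability. Comparing Dirichlet forms shows that at most a factor of two is lost in the spectral gap.

Write $H=\sum_ac_aP_a$, where the $P_a$ are Pauli strings of bounded weight and $\sum_a|c_a|=JN$. Long-range off-diagonal terms are allowed. We assume an alias table for $|c_a|$ and write $E_{\rm loc}=H\Psi/\Psi$. Appendix D proves the following.

**Theorem 2 (linear-time VMC).** *Let $\Psi$ be given by smooth normalized networks with $\nu,Z=\mathcal O(1)$, and let $0<\eta\le1$.*

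*(a) An exact sweep of $N$ heat-bath updates takes expected time $\mathcal O(N)$. If the sites are independent and uniform, the longest chain of updates in which each reads the site of the previous one has length $\mathcal O(\log N/\log\log N)$, with probability at least $1-1/N$ for large $N$.*

*(b) In expected time $\mathcal O(N/\eta)$ one can generate $\hat E$ with $\mathbb E[\hat E\mid\sigma]=E_{\rm loc}(\sigma)$. For $\sigma\sim\pi$,*

$$
\operatorname{Var}\hat E\le\operatorname{Var}E_{\rm loc}+\eta J^2N. \tag{7}
$$

*(c) Let $\theta$ be a parameter with $\sum_{v,w}\mu_v|\partial_\theta W_{vw}|=\mathcal O(N)$, counting biases as weights on a constant input. Given an alias table for these terms, $\partial_\theta\log\Psi(\sigma)$ has an unbiased estimator with variance $\mathcal O(\eta N)$ and expected time $\mathcal O(N/\eta)$.*

By (a), a sweep can be run in $\mathcal O(\log N/\log\log N)$ rounds, with each update suspended until the spins it reads are settled. This reproduces the sequential trajectory without an independent-scattering approximation.

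The estimator in (b) gives up the zero-variance property. If the intrinsic variance per site is at least $v>0$, taking $\eta\le v/J^2$ at most doubles the variance, and the cost stays linear in $N$.

The condition in (c) holds for any weight shared between sites in the architectures of Sec. II. Independent runs can be multiplied. The products of local energies and log-derivatives needed for stochastic reconfiguration are therefore unbiased as well. The theorem does not bound the autocorrelation time or the cost of the linear solve.

One common readout needs a separate comment. If $\Psi$ is a product of a fixed number of factors $\cosh(Nz)$ with real pooled features $z$, then $\log\Psi$ is not uniformly smooth. It is, however, the logarithm of a fixed number of positive terms, $\Psi=\sum_a\Psi_a$, each of our form. One can sample $(\sigma,a,a')$ with weight $\Psi_a(\sigma)\Psi_{a'}(\sigma)$, whose spin marginal is $\pi$. Spin moves cost $\mathcal O(1)$, and refreshing the labels costs one ordinary forward pass. The local energy of $\Psi_{a'}$ has conditional mean $E_{\rm loc}(\sigma)$.

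## V. Limits of constant-time updates

Call an algorithm *cache-free* if it learns about $\sigma$ only by reading individual spins. It may know $\Psi$ completely and perform unlimited computation. Let $T$ be its expected number of reads, maximized over $\sigma$.

**Theorem 3 (sharpness of the assumptions).** *Let $M=\sum_{i\ge2}\sigma_i$. Every exact cache-free algorithm for updating spin $1$ obeys the following bounds.*

*(a) **Normalization.** For $\log\Psi=\lambda\sigma_1M/4N$ with $1\le\lambda\le\sqrt N$, the heat-bath rule needs $T=\Omega(\lambda^2)$.*

*(b) **Acceptance rule.** For the same state with $\lambda=1$, the Metropolis rule needs $T=\Omega(\sqrt N)$.*

*(c) **Smoothness.** Let $\log\Psi=N\phi(N^{-1}\sum_i\sigma_i)$. If $\phi(x)=\operatorname{sgn}(x)|x|^\beta/\beta$ with fixed $1<\beta<3$, the heat-bath rule needs $T=\Omega(N^{(3-\beta)/2})$. If $\phi$ is ReLU, it needs $T=\Omega(N)$.*

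The proof is in Appendix E. In (a) the coupling matrix has bounded spectral norm even at $\lambda=\sqrt N$, so spectral normalization is not enough. The state in (b) satisfies our definition, so the choice of Eq. (6) matters. The weights in (c) are normalized. Together with Theorem 1, this places the smoothness threshold at three derivatives, with only the endpoint left open. These bounds do not apply to algorithms with a cache.

Finally, no other architecture can substantially enlarge the class of positive states with bounded flip ratios and cache-free constant-time updates. Let $\Delta_jF(\sigma)$ be the change of $F$ when spin $j$ is flipped.

**Theorem 4 (converse).** *Let $\Psi=e^F$ be any positive wavefunction with $|\Delta_jF|\le B$ everywhere. Suppose that each spin has an exact cache-free heat-bath update with at most $T$ expected reads. Then for every $\varepsilon>0$ there is a smooth normalized network $G$ with one hidden layer such that*

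$$
\frac1N\sum_{j=1}^N|\Delta_jF(\sigma)-\Delta_jG(\sigma)|\le\varepsilon\qquad\text{for every }\sigma. \tag{8}
$$

*Its constants $\nu$ and $Z$ are bounded in terms of $B$, $T$ and $\varepsilon$ alone, and it has polynomially many units.*

The proof is in Appendix F.

## VI. Conclusion

Exact constant-time sampling is compatible with deep, global and nonlinear wavefunctions. It suffices that the weights are normalized and that the activations have slightly more than three derivatives. For a transformer of fixed depth and width with bounded site-wise weights, a sweep then costs $\mathcal O(N)$ rather than $\mathcal O(N^3)$, which is asymptotically less than one direct forward pass. Without a cache, Theorems 3 and 4 show that these conditions are close to necessary.

The method has limitations. Unlike ABACUS, it does not return the amplitude ratio deterministically. The proved constant is very large and can grow exponentially with depth, and we claim no speedup at present system sizes. Dense mixers with entries of order $N^{-1/2}$ and determinant readouts are not covered. Using cached activations as control variates is a natural way to seek smaller constants.

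## Appendix A: Standard architectures are normalized

*Activations.* At fixed depth and with bounded row sums, every argument lies in an interval independent of $N$. Multiply a smooth activation by a cutoff equal to one on that interval. Then rescale it into $[-1,1]$ and compensate in the outgoing weights. This leaves $F$ unchanged and gives smoothness with $\delta=1$. The same applies to $1/t$ and $t^{-1/2}$ on compact subintervals of $(0,\infty)$.

*Local operations.* Give each site-wise unit mass one. Mixers and site-wise layers then satisfy Eq. (2) directly. Products reduce to single-argument units through $4ab=(a+b)^2-(a-b)^2$. Squares, products and an inverse square root give layer normalization. A bounded function of a fixed window of spins is a multilinear polynomial with boundedly many bounded coefficients, so it is built from products too. Tokens containing a fixed number of spins change only the constants.

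*Pooling.* Give pooled units mass $N$. Pooling has weights $1/N$ and broadcasting has weights $1$. Both satisfy Eq. (2) with constant one per channel. The readout is a pooling step.

*Attention.* For a relative position bias $b$, put $G_{ij}=e^{b(i-j)}/\sum_re^{b(r)}$. On a periodic lattice $G$ is doubly stochastic, however large $b$ is. A head computes

$$
\frac{\sum_jG_{ij}\,e^{q_i\cdot k_j}\,v_j}{\sum_jG_{ij}\,e^{q_i\cdot k_j}}.
$$

For each pair $(i,j)$, introduce a fixed number of units of mass $G_{ij}$ that compute $e^{q_i\cdot k_j}$ and $e^{q_i\cdot k_j}v_j$. Weights from sites to pairs have bounded row sums. Their weighted column sums are bounded because $\sum_iG_{ij}=\sum_jG_{ij}=1$. The weights $G_{ij}$ from pairs to sites satisfy Eq. (2) with constant one. The denominator is bounded away from zero because $q_i\cdot k_j$ is bounded. Pair units are addressed by their indices and are never stored.

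*Residual stacks.* Let the stream entering block $t$ be an embedding layer plus $1/B$ times the sum of all earlier block outputs. The embedding and the block outputs carry the same masses. Assume that each block has at most $b$ layers, with common $\kappa$ and $\delta$. Assume also that $\sum_m\Lambda_{lm}\le\Lambda/2$ when the stream is counted as one layer. Expanding the stream gives a network of the form (1) with constant $\Lambda$.

Let $S_t$ be the value of $Z_l$ at the embedding plus $1/B$ times the sum of its values at the earlier block outputs. Put $Q=(1+\nu)^b$. Equation (3) gives $Z_l\le QS_t$ inside block $t$, so $S_{t+1}\le(1+Q/B)S_t$. Treating the readout as a last block, we obtain $Z\le(1+\nu)Qe^Q$ for every $B$.

## Appendix B: Proof of Lemma 1

We combine the hypergeometric doubling of Ref. [12], the second-order correction of Ref. [13], and randomized telescoping [19].

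Put $b=2\Lambda$ and $A=\kappa b^{2+\delta}$. On $[-1,1]$ define

$$
g(p)=\varphi(bp),\qquad q(p)=\tfrac12(1-p^2)g''(p),\qquad g_n=g-q/n .
$$

Then $|q|\le\kappa b^2/2$. Both $g''$ and $q$ are $\delta$-Hölder with constant $2A$. For $q$ this uses $|p^2-p'^2|\le\min(1,2|p-p'|)\le2|p-p'|^\delta$.

*One doubling.* Fix $2n$ signs with average $m$. Let $m+\xi$ be the average of a uniformly random half of them. Then $\mathbb E\xi=0$ and

$$
\mathbb E\xi^2=\frac{1-m^2}{2n-1}\le\frac1n .
$$

A random half can be generated by pairing the signs at random and selecting one from each pair. Given the pairing, $\xi$ is a sum of $n$ independent fair signs with coefficients of size at most $1/n$. Hence $\mathbb E\xi^4\le3/n^2$. Jensen's inequality now gives $\mathbb E|\xi|^\delta\le n^{-\delta/2}$ and $\mathbb E|\xi|^{2+\delta}\le3n^{-1-\delta/2}$.

Define

$$
d_n(m)=g_{2n}(m)-\mathbb E\,g_n(m+\xi).
$$

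This hypergeometric sum can be computed in $\mathcal O(n)$ operations. Taylor's theorem and the Hölder bounds give

$$
\Big|\mathbb Eg(m+\xi)-g(m)-\frac{q(m)}{2n-1}\Big|\le3An^{-1-\delta/2},\qquad
\frac{|\mathbb Eq(m+\xi)-q(m)|}{n}\le2An^{-1-\delta/2}.
$$

The terms of order $1/n$ in $d_n$ cancel, leaving $-q(m)/[2n(2n-1)]$ and these two errors. For every $m$ we therefore have

$$
|d_n(m)|\le6\kappa\,(b^2/n)^{1+\delta/2}. \tag{B1}
$$

*The estimator.* Let $n_0=\lceil24\kappa b^2\rceil$, $n_i=2^in_0$ and $\rho=2^{-1-\delta/2}$. Draw $i\ge0$ with probability $p_i=(1-\rho)\rho^i$. Let $m_0$ and $m$ be the averages of $n_0$ and $2n_i$ fresh signs, and return

$$
Y=g_{n_0}(m_0)+d_{n_i}(m)/p_i .
$$

By Eq. (B1), $|d_{n_i}|\le\rho^i/4\le p_i/2$. Also $|g_{n_0}|\le1+1/48$. Thus $|Y|\le2$.

Let $\bar g_n$ be the expectation of $g_n$ at the average of $n$ independent signs. A random half of $2n$ independent signs is itself an independent sample, so $\mathbb Ed_n(m)=\bar g_{2n}-\bar g_n$. The series for $\mathbb EY$ converges absolutely and telescopes. By the law of large numbers,

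$$
\mathbb EY=\lim_{i\to\infty}\bar g_{n_i}=g(u/b)=\varphi(u).
$$

Finally, $1-2\rho\ge\delta/4$ and $n_0\le100\kappa\Lambda^2$. The expected number of signs is

$$
n_0+2n_0\,\frac{1-\rho}{1-2\rho}\le\frac{9n_0}{\delta}\le\nu.\qquad\blacksquare
$$

## Appendix C: TRACER is exact and takes constant expected time

Fix $x\in[-1,1]^N$. Every call below uses fresh randomness, even when it revisits a unit.

*Activations.* We show by induction on $l<L$ that each $v\in V_l$ has an estimator in $[-2,2]$ with mean $h_v$ and expected cost at most $C\nu Z_l$, where $C$ is absolute. For a spin, return $x_v$.

For $l\ge1$, generate a sign as follows. Select a parent $w$ with probability $|W_{vw}|/\Lambda$, and return a fair sign with the leftover probability. If $w$ is selected, call its estimator $Y_w$ and return a sign with mean $\operatorname{sgn}(W_{vw})Y_w/2$. The overall mean is $u_v/2\Lambda$.

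Lemma 1 applies to $\varphi=\phi_v$, because

$$
|\phi_v''(a)-\phi_v''(b)|\le\kappa\min(2,|a-b|)\le2\kappa|a-b|^\delta .
$$

Each sign calls layer $m$ with probability at most $\Lambda_{lm}/\Lambda$. The expected cost is thus at most

$$
C\nu+\nu\sum_{m<l}\frac{\Lambda_{lm}}{\Lambda}\,C\nu Z_m=C\nu Z_l ,
$$

which closes the induction. Lemma 1 also applies to $\varphi=\phi_v'/\kappa$. At the same cost we therefore obtain $Y_v'\in[-2,2]$ with mean $\phi_v'(u_v)/\kappa$. For the output, set $Y_o'=1/\kappa$.

*Paths.* Let $w\in V_m$ with $m<L$. Choose layers $m=l_0<\dots<l_r=L$ with probability

$$
Z^{-1}\prod_{i=1}^r2\kappa\Lambda_{l_il_{i-1}}. \tag{C1}
$$

Unfolding Eq. (3) writes $Z_L$ as the sum of $\prod_i(\nu/\Lambda)\Lambda_{l_il_{i-1}}$ over all increasing layer sequences ending at $L$. Since $\nu/\Lambda\ge4\kappa$, the numbers (C1) sum to at most one even after multiplication by $2^r$. They are therefore valid probabilities, and the expected number of steps is at most one.

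The sequence can be drawn step by step. Precompute $a_L=1$ and $a_l=\sum_{l'>l}2\kappa\Lambda_{l'l}a_{l'}$. Start with probability $a_m/Z$, and step from $l$ to $l'$ with probability $2\kappa\Lambda_{l'l}a_{l'}/a_l$.

Next, starting from $v_0=w$, choose $v_i\in V_{l_i}$ with probability

$$
\frac{\mu_{v_i}|W_{v_iv_{i-1}}|}{\Lambda_{l_il_{i-1}}\,\mu_{v_{i-1}}}.
$$

These probabilities sum to at most one by Eq. (2). Whenever a leftover probability is drawn, return $D_w=0$. Otherwise return

$$
D_w=Z\prod_{i=1}^r\operatorname{sgn}(W_{v_iv_{i-1}})\,\frac{Y_{v_i}'}{2}.
$$

The masses telescope, so a given path has probability $Z^{-1}(2\kappa)^r(N/\mu_w)\prod_i|W_{v_iv_{i-1}}|$. Given the path, the factors $Y'_{v_i}$ are independent. Comparison with Eq. (5) yields

$$
\mathbb ED_w=\frac1{\mu_w}\frac{\partial F}{\partial h_w},\qquad|D_w|\le Z, \tag{C2}
$$

at expected cost $\mathcal O(\nu Z)$.

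Now draw $t\in[0,1]$ and $j\in S$ uniformly. Evaluate $D_j$ at $x_t$ and put $X=s(\sigma_j'-\sigma_j)D_j$. By Eqs. (4) and (C2), $\mathbb EX=\Delta$ and $|X|\le k$.

*Acceptance.* The signs in step 3 of Algorithm 1 are independent with mean $\vartheta=\Delta/k$. One trial moves $z$ by $\zeta$ with probability

$$
\frac12\sum_{n\ge0}e^{-2}\frac{2^n}{n!}\Big(\frac{1+\zeta\vartheta}{2}\Big)^n=\frac12e^{-1+\zeta\vartheta}.
$$

Each move is thus an instance of the two-coin method [20], with odds $e^{2\vartheta}$ in favor of $+1$. By the gambler's ruin formula, the walk reaches $k$ before $-k$ with probability

$$
\frac1{1+e^{-2k\vartheta}}=\frac1{1+e^{-2\Delta}},
$$

which is Eq. (6).

The expected number of moves is $k\tanh(k\vartheta)/\tanh\vartheta\le k^2$, with value $k^2$ at $\vartheta=0$. A trial produces a move with probability at least $1/e$ and uses two copies of $X$ on average. By Wald's identity, at most $2ek^2$ copies are used in expectation. The expected time is $\mathcal O(k^2\nu Z)$, which proves (a).

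*Ratios.* Let $X=X_F+iX_\Theta$ combine the estimators for the two networks. Then $|X|^2\le2k^2$ and $e^{\mathbb EX}=\Psi(\sigma')/\Psi(\sigma)$. Use the standard Poisson product: draw $n\sim\mathrm{Poisson}(\lambda)$ with $\lambda=3k^2$, and return $\hat R=\prod_{i=1}^n(1+X_i/\lambda)$. The Poisson generating function gives

$$
\mathbb E\hat R=e^{\mathbb EX},\qquad\mathbb E|\hat R|^2=|e^{\mathbb EX}|^2\,e^{\mathbb E|X|^2/\lambda}\le e^{2/3}|e^{\mathbb EX}|^2 .
$$

Since $e^{2/3}<2$, this proves (b). $\blacksquare$

## Appendix D: Sampling and estimator complexity

*Sweeps.* The time bound follows from Theorem 1. To bound the chains we use a counting argument as in Ref. [21].

One copy of $X$ selects its path, parents and sample sizes without using any spin values. The distribution of the set of sites it reads therefore does not depend on $\sigma$. By Wald's identity, an update at site $j$ reads site $i$ with probability at most some $q(j,i)$, where $q$ is independent of $\sigma$ and $\sum_iq(j,i)\le C=\mathcal O(1)$. We count $j$ itself as read. The bound holds conditionally on the schedule and on all earlier updates.

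Given the schedule, fixed times $t_1<\dots<t_r$ thus form a chain with probability at most $\prod_{a=2}^rq(j_{t_a},j_{t_{a-1}})$. Averaging over $j_{t_1},j_{t_2},\dots$ in this order gives at most $(C/N)^{r-1}$. The expected number of chains of length $r$ is at most $NC^{r-1}/r!$. For $r=\lceil3\log N/\log\log N\rceil$, this is $N^{-2+o(1)}$.

*Local energy.* Let $\sigma^a$ be the configuration connected to $\sigma$ by $P_a$. Draw $a$ with probability $|c_a|/JN$ and form

$$
JN\operatorname{sgn}(c_a)\,\langle\sigma|P_a|\sigma^a\rangle\,\hat R(\sigma\to\sigma^a),
$$

with $\hat R=1$ for diagonal terms. Its conditional mean is $E_{\rm loc}(\sigma)$. The map $\sigma\mapsto\sigma^a$ is a bijection, so

$$
\sum_\sigma\pi(\sigma)\,|\Psi(\sigma^a)/\Psi(\sigma)|^2=1 .
$$

The second moment of one draw, averaged over $\pi$, is therefore at most $2J^2N^2$. Average $\lceil2N/\eta\rceil$ conditionally independent draws. The law of total variance gives Eq. (7).

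*Log-derivatives.* We have

$$
\partial_\theta F=\sum_{v,w}(\partial_\theta W_{vw})\,\frac{\partial F}{\partial u_v}\,h_w .
$$

Let $Q=\sum_{v,w}\mu_v|\partial_\theta W_{vw}|$, and draw $(v,w)$ with probability $\mu_v|\partial_\theta W_{vw}|/Q$. Return

$$
Q\operatorname{sgn}(\partial_\theta W_{vw})\,D_v\,\kappa Y_v'\,Y_w ,
$$

using independent calls and $D_o=1$. By Eq. (C2) this is unbiased, and it is bounded by $4\kappa ZQ=\mathcal O(N)$. An average of $\lceil N/\eta\rceil$ draws has variance $\mathcal O(\eta N)$. The phase $\Theta$ is treated in the same way. $\blacksquare$

## Appendix E: Lower bounds on the number of spins read

The following lemma is a form of the sequential Cramér–Rao inequality and of the decision-tree bound in Ref. [22].

**Lemma 2.** *Let $n$ spins be independent with means $x_i$, where $|x_i|\le t<1$. Suppose that a randomized algorithm reads $\tau$ distinct spins and outputs a bounded number $Y$. Put $P(x)=\mathbb EY$. Then*

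$$
\|\nabla P(x)\|_1\le\sqrt{\frac{\mathbb EY^2\ \mathbb E\tau}{1-t^2}}. \tag{E1}
$$

*If $x=0$, $Y\in\{0,1\}$, and $M$ is the sum of the spins, then*

$$
|\mathbb E[YM]|^2\le\mathbb E\tau,\qquad|\mathbb E[Y(M^2-n)]|\le\mathbb E\tau. \tag{E2}
$$

*Proof.* Let $y\in[-1,1]^n$. Differentiating the product measure gives

$$
y\cdot\nabla P=\mathbb E\Big[Y\sum_iy_i\frac{\sigma_i-x_i}{1-x_i^2}\Big].
$$

Given the run of the algorithm, unread spins keep their original independent distributions, so their terms vanish. The sum over read spins is a stopped martingale with second moment at most $\mathbb E\tau/(1-t^2)$. Cauchy–Schwarz proves Eq. (E1). The first part of Eq. (E2) is the case $x=0$, $y=(1,\dots,1)$.

For the second part, let $Q$ be the sum of the spins read. Given the run, $M^2-n$ has mean $Q^2-\tau$. Also $\mathbb EQ^2=\mathbb E\tau$. Hence $\mathbb E[Y(Q^2-\tau)]$ lies between $-\mathbb E\tau$ and $\mathbb E\tau$. $\square$

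*Proof of Theorem 3.* Set $\sigma_1=-1$ and draw the other $n=N-1$ spins uniformly. Let $Y$ indicate acceptance, with conditional mean $a(M)$. For the heat-bath rule, $a=\frac12+\frac12\tanh\Delta$.

(a) Here $\Delta=\lambda M/2N$. Put $v=\mathbb E\Delta^2=\lambda^2n/4N^2\le1/4$. Using $z\tanh z\ge z^2-z^4/3$ and $\mathbb E\Delta^4\le3v^2$, we get

$$
\mathbb E[YM]=\frac N\lambda\,\mathbb E[\Delta\tanh\Delta]\ge\frac N\lambda(v-v^2)\ge\frac{3\lambda n}{16N}.
$$

Equation (E2) gives $T=\Omega(\lambda^2)$.

For the other parts, write $y=M/\sqrt n$ and let $g$ be a standard Gaussian. Each moment of $y$ is bounded uniformly in $n$. The central limit theorem therefore applies to functions that converge locally uniformly under a common polynomial bound. We also use $\mathbb E[M^2-n]=0$ and, for $p>0$, the identity $\mathbb E[|g|^p(g^2-1)]=p\,\mathbb E|g|^p$.

(b) Here $a=\min(1,e^{M/N})$. The function $\sqrt N(a-1)$ converges to $\min(0,y)$ and is bounded in size by $|y|$. Thus

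$$
N^{-1/2}\,\mathbb E[Y(M^2-n)]\to-\tfrac12\mathbb E|g|\ne0 .
$$

Equation (E2) gives $T=\Omega(\sqrt N)$.

(c) Here $\Delta=N\int_{(M-1)/N}^{(M+1)/N}|x|^{\beta-1}dx$. The function $N^{(\beta-1)/2}(a-\frac12)$ converges to $|y|^{\beta-1}$ and is bounded by $(1+|y|)^{\beta-1}$. Thus

$$
N^{-(3-\beta)/2}\,\mathbb E[Y(M^2-n)]\to(\beta-1)\,\mathbb E|g|^{\beta-1}>0 ,
$$

and Eq. (E2) gives the claim. For ReLU, $\Delta=2$ when $M>0$ and $\Delta=0$ when $M<0$. Then $\mathbb E[YM]=\Omega(\sqrt N)$, so $T=\Omega(N)$. $\blacksquare$

## Appendix F: Constant-time states are close to normalized networks

Extend $F$ multilinearly to $[-1,1]^N$. Its value at $x$ is its mean over independent spins with means $x_i$. We have $\Delta_jF(\sigma)=-2\sigma_j\partial_jF(\sigma)$, so $|\partial_jF|\le B$ on the whole cube. Fix $0<\gamma<1$.

*From decisions to local fields.* Run the update at site $j$ with $\sigma_j$ set to $-1$, and record acceptance as a sign. Its mean is $p=\tanh(2\partial_jF)$. The inverse function $\frac12\operatorname{artanh}p$ is smooth on $|p|\le\tanh2B$. Extend it smoothly with compact support, rescale it, and apply Lemma 1.

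This gives an estimator $Y_j$ of $\partial_jF(\sigma)$ with $|Y_j|\le B'$. It reads $\tau_j$ distinct spins other than $j$, and $\mathbb E\tau_j\le T'$ for every $\sigma$. The constants $B'$ and $T'$ depend only on $B$ and $T$. Put $C=B'T'$.

Couple the product measures at $x$ and $x'$ site by site. Each newly read spin differs with probability at most $\|x-x'\|_\infty/2$, and the two runs agree until that happens. Therefore

$$
|\partial_jF(x)-\partial_jF(x')|\le C\|x-x'\|_\infty. \tag{F1}
$$

*Truncation.* Let $P_j=\mathbb E[Y_j\mathbf 1_{\tau_j\le q}]$. This is a mixture of decision trees of depth at most $q$. It is therefore a multilinear polynomial of degree at most $q$ that does not involve $x_j$, and its coefficients have absolute sum at most $2^qB'$.

The remainder is $R_j=\partial_jF-P_j=\mathbb E[Y_j\mathbf 1_{\tau_j>q}]$. For $\|x\|_\infty\le t<1$, Markov's inequality and Eq. (E1) give

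$$
|R_j(x)|\le\frac Cq,\qquad\|\nabla R_j(x)\|_1\le\frac{C}{\sqrt{q(1-t^2)}}.
$$

*Integration.* The fields $P_j$ need not form a gradient. Define

$$
G_0(x)=\int_0^1\sum_jx_jP_j(tx)\,dt .
$$

This polynomial is multilinear, has degree at most $q+1$, and has absolute coefficient sum at most $2^qB'N$. Moreover,

$$
F(x)-F(0)-G_0(x)=\int_0^1\sum_jx_jR_j(tx)\,dt .
$$

Differentiate, and use $\int_0^1t(1-t^2)^{-1/2}dt=1$. With $q=\lceil(2C/\gamma)^2\rceil$, we obtain on the whole cube

$$
\|\nabla(F-G_0)\|_1\le CN\,(q^{-1}+q^{-1/2})\le\gamma N. \tag{F2}
$$

*Normalization.* Define the load of a site as the absolute sum of the coefficients of the monomials of $G_0$ that contain it. Call a site heavy if its load exceeds $\Lambda_*=(q+1)2^qB'/\gamma$. At most $\gamma N$ sites are heavy. Let $\bar x$ be $x$ with the heavy coordinates set to zero, and put $G(x)=G_0(\bar x)$. Every load of $G$ is at most $\Lambda_*$.

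To control the effect of this removal, let $K(x)=F(x)-F(\bar x)$. Then $|K|\le B\gamma N$. By Eq. (F1),

$$
\|\nabla K(x)-\nabla K(x')\|_1\le2CN\|x-x'\|_\infty .
$$

For a set of sites $A$, let $y_j=-\sigma_j$ on $A$ and $y_j=0$ elsewhere. The point $\sigma+ty$ lies in the cube for $0<t\le1$, and Taylor's formula gives

$$
|y\cdot\nabla K(\sigma)|\le2B\gamma N/t+CNt .
$$

Take $t=\sqrt\gamma$. Apply this bound to the two sets on which $\sigma_j\partial_jK(\sigma)$ is positive and negative. Since $F(x)-G(x)=K(x)+(F-G_0)(\bar x)$, Eq. (F2) gives

$$
\|\nabla(F-G)(\sigma)\|_1\le\big[\gamma+(4B+2C)\sqrt\gamma\,\big]N .
$$

Choosing $\gamma$ so that the bracket is at most $\varepsilon/2$ proves Eq. (8).

*The network.* Write $G=\sum_Xc_X\prod_{j\in X}\sigma_j$, which has at most $N^{q+1}$ terms. For each nonzero term introduce a hidden unit with mass $|c_X|$, input $u_X=\sum_{j\in X}\sigma_j$, and activation

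$$
\phi_X(u)=\cos\!\big(\pi(|X|-u)/2\big).
$$

On spin configurations this unit equals $\prod_{j\in X}\sigma_j$. Give it output weight $c_X/N$.

The first layer has row sums at most $q+1$ and weighted column sums at most $\Lambda_*$. The output has row sum at most $2^qB'$ and satisfies the column bound with constant one. The activations satisfy the definition with $\kappa=7$ and $\delta=1$. None of these constants depends on $N$. $\blacksquare$
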